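# One Constraint Is Enough: Exponential Memory and PSPACE-Hardness in Many-Agent Robust Constrained Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov games with rectangular transition uncertainty have stationary equilibria, and under Slater's condition so do Markov games with cost constraints. Chang et al. combined the two into *Robust Constrained Markov Games* (RCMGs). We show that the combination is much harder than either part, even when the whole game has a single constraint. We work with $(s,a)$-rectangular uncertainty, state-dependent action sets, and a nature that may react to the history. For every sufficiently small uncertainty radius $r$, we construct games with $\mathrm{poly}(k)$ agents and states in which every $(r/\mathrm{poly}(k))$-equilibrium requires one agent to have $\Omega(2^k)$ memory states, even with privately randomized updates. We also prove that, at inverse-polynomial accuracy, computing one action probability of an approximate equilibrium is PSPACE-hard, whichever equilibrium is chosen. Two upper bounds locate the cause. Under Slater's condition and with a fixed number of constraints, polynomial memory suffices if the number of agents is fixed, or if the agents share a publicly randomized memory. The lower bound also disproves the existence theorem that Chang et al. state for their stationary surrogate equilibrium.

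## 1 INTRODUCTION

Agents in safety-critical systems often have to respect a budget while relying on an imperfect model. Each requirement has a satisfactory equilibrium theory. Robust Markov games have stationary equilibria [14], and so do constrained Markov games under Slater's condition [1]. In both cases, an agent needs to know only the current state.

Chang et al. [3] introduced RCMGs to handle both requirements, with the Robust and Feasible Nash Equilibrium (RFNE) as the solution concept. They point out that reward and cost may have different worst-case kernels. They then merge these kernels into one, define a surrogate called the Upper-RFNE, and state that a stationary one always exists.

We ask how far such a theory can go. Stationary policies can already be suboptimal for one agent [8], so a natural goal is an equilibrium with a little memory, perhaps one multiplier or budget per constraint. We show that this goal fails for independently randomizing agents. The disagreement between two worst-case kernels can force other agents to record the past and to carry out a computation on an exponentially large tree. With nature allowed to react to the history, our contributions are the following.

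- We construct many-agent games with **one constraint** in which every equilibrium of inverse-polynomial accuracy needs exponentially many private memory states (Theorem 4.2). Consequently, an Upper-RFNE need not exist, even under Slater's condition and arbitrarily small uncertainty (Corollary 4.5).
- We prove that computing any such approximate equilibrium is PSPACE-hard, even if only one action probability is requested (Theorem 4.3). No condition is placed on the equilibrium's payoffs.
- We prove two upper bounds under Slater's condition (Theorem 4.4). With $N$ agents and $K$ constraints, private memory with exponent $O(N+K)$ suffices. Publicly randomized memory needs exponent only $O(K)$. Public randomization can therefore reduce memory exponentially.

## 2 RELATED WORK

**Robust Constrained MDPs** Ma et al. [17] exhibited a duality gap, and Ganguly and Ghosh [8] showed that Markov policies can be suboptimal. Kitamura et al. [15] proved that stationary feasibility is NP-hard when the number of constraints grows. Suilen and Pérez [20] obtained undecidability and infinite memory for non-rectangular robust MDPs. Our bounds use rectangular sets and one constraint, and they cover approximate, history-dependent solutions.

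**Multi-Objective Stochastic Games** An agent with robust constraints plays a multi-objective game against nature. Chen et al. [5] proved PSPACE-hardness for such games and showed that exact optimality may need infinite memory. Chatterjee and Doyen [4] gave exponential memory bounds for mean-payoff objectives. These hardness and exponential bounds use a growing number of objectives for one player. Here one agent has two objectives and every other agent has one.

**Complexity of Equilibria** Computing approximate stationary equilibria of discounted Markov games is PPAD-complete [7, 12]. PSPACE-hardness is known when the equilibrium must meet payoff requirements [2] or be the output of a prescribed homotopy [9]. In our games, all approximate equilibria are hard to compute.

**Borrowed Techniques** Simulating gates by players follows Daskalakis et al. [6]. Our address circuit was suggested by the mountain-climbing problem [21]. We use the approximate-rank method [16] and Shen's version of Shamir's proof that IP = PSPACE [19]. The upper bounds adapt multipliers as state variables [18], public randomization [10], and the discretization of continuation values [13].

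## 3 PRELIMINARIES

**Robust Constrained Markov Games** There are $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i(s)$, an initial distribution, and a discount factor $\gamma$. Write $H=1/(1-\gamma)$. Each state and joint action has a compact convex set $\mathcal P(s,\mathbf a)\subseteq\Delta(\mathcal S)$. Agent $i$ has a reward $R_i$ and $J_i\ge0$ costs $C_{i,j}$ with thresholds $c_{i,j}$. Rewards and costs are functions of $(s,\mathbf a,s')$ with values in $[-1,1]$. Let $K=\sum_iJ_i$.

A policy maps histories of states and joint actions to mixed actions. Nature picks an element of $\mathcal P(s,\mathbf a)$ after each history and joint action. The robust value $\bar V_i^\pi$ is the minimum expected discounted reward over nature's policies. The robust cost $\bar\Lambda_{i,j}^\pi$ is the corresponding maximum. These quantities obey the robust Bellman recursion, and for stationary profiles they agree with the definitions in [3], by Iyengar [11].

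**Assumption 3.1** (Slater's condition). For some $\xi\in(0,1]$, each agent has a policy with $\bar\Lambda_{i,j}\le c_{i,j}-\xi$ for all $j$, whatever the other agents do.

**Definition 3.2** ($\varepsilon$-RFNE). A profile $\pi$ is an $\varepsilon$-RFNE if $\bar\Lambda^\pi_{i,j}\le c_{i,j}+\varepsilon$ for all $i,j$, and no agent can raise its robust value by more than $\varepsilon$ through a deviation that satisfies its own constraints exactly.

**Memory** A *private controller* of size $M$ has $M$ memory states. It chooses a mixed action from the memory and the current state. It initializes its memory, and updates it after each transition, using randomness that nobody else sees. It therefore induces a policy. Stationary policies have size one.

A *public controller* has a single randomly updated memory that all agents and nature observe. Given this memory, agents randomize independently. Deviations may depend on it.

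**The Surrogate Equilibrium** Let $\bar V_i^{SL}(\pi,\lambda)$ be the robust value of the reward $R_i-\lambda_i^\top C_i$, plus $\lambda_i^\top c_i$. A stationary profile $\pi^*$ is an *Upper-RFNE* [3, Definition 4.2] if some $\lambda^*\ge0$ satisfies
$$\bar V_i^{SL}(\pi_i,\pi^*_{-i},\lambda^*)\le\bar V_i^{SL}(\pi^*,\lambda^*)\le\bar V_i^{SL}(\pi^*,\lambda_i,\lambda_{-i}^*)$$
for all $i$, all stationary $\pi_i$, and all $\lambda_i\ge0$.

**Proposition 3.3.** *Every Upper-RFNE is a $0$-RFNE.*

*Proof.* If a constraint failed under some kernel, sending its multiplier to infinity would send the right side to $-\infty$. So $\pi^*$ is feasible. Taking $\lambda_i=0$ bounds the middle term by $\bar V_i^{\pi^*}$. The left inequality extends to all policies, because rectangular robust MDPs have stationary optimal policies [11]. For a feasible deviation, the left side is at least the deviation's robust value. □

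## 4 MEMORY AND COMPLEXITY OF EQUILIBRIA

Our lower bounds hold in a restricted class of explicitly represented games.

**Definition 4.1.** An RCMG is *$r$-simple* if:

1. $K=1$, and Assumption 3.1 holds with $\xi=1/10$.
2. It is acyclic apart from a terminal state, and $H\le2|\mathcal S|$.
3. At each state, at most two agents have two actions and all others have one.
4. Each $\mathcal P(s,\mathbf a)$ is a singleton, or is the set of distributions on two fixed successors with probabilities in $[\frac12-r,\frac12+r]$.

**Theorem 4.2** (Exponential memory). *There is a polynomial $g$ with the following property. For every $k\ge1$ and rational $0<r\le1/g(k)$, some $r$-simple RCMG with at most $g(k)$ states and agents has an agent whose policy, in every $(r/g(k))$-RFNE, requires a private controller of size at least $2^{k-1}-1$.*

**Theorem 4.3** (PSPACE-hardness). *From a quantified Boolean formula $\Psi$, one can compute in polynomial time numbers $r,\varepsilon,\delta\ge1/\mathrm{poly}(|\Psi|)$, an $r$-simple RCMG, a history, and an action with the following property. In every $\varepsilon$-RFNE, the probability of that action at that history is at least $0.9\delta$ if $\Psi$ is true, and at most $0.1\delta$ otherwise.*

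The next theorem, proved in Appendix C, shows in particular that these equilibria exist.

**Theorem 4.4** (Upper bounds). *Under Assumption 3.1, for every $\varepsilon\in(0,1]$, an RCMG has:*

1. *an $\varepsilon$-RFNE with a public controller of size $\big(O(H^3/(\xi\varepsilon))\big)^K$;*
2. *an $\varepsilon$-RFNE with deterministically updated private controllers of size $(2H/(\xi\varepsilon))^{O(N+K)}$.*

At $r=1/g(k)$, the games of Theorem 4.2 thus need $\Omega(2^k)$ private memory states but only $\mathrm{poly}(k)$ public ones. Part 2 shows that a growing number of agents is necessary for this separation.

**Corollary 4.5.** *There are $r$-simple RCMGs with a bounded number of states and agents, and arbitrarily small $r$, that have no Upper-RFNE.*

*Proof.* Apply Theorem 4.2 with $k=3$, and then Proposition 3.3. □

The format of [3] has state-independent action sets and equally many constraints per agent. Adding irrelevant actions and constraints $0\le1$ puts our games in that format without creating a stationary RFNE. Hence Theorem 5.7 of [3] is false as stated. One gap is in its Lemma D.2, which needs the best-response map to have a convex graph, although only convex values were established.

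**Remark 4.6.** The tolerance in Theorem 4.2 has the right dependence on $r$. Robust and nominal values in an $r$-simple game differ by at most $2H^2r$. A stationary equilibrium of the nominal constrained game [1] is therefore a $4H^2r$-RFNE. Reducing the tolerance by a polynomial factor takes the required memory from one state to exponentially many.

## 5 METHODS

Our games generate a binary word, one uncertain transition at a time. The constrained agent evaluates reward under one law $P$ and cost under another law $Q$. The ratio $P(u)/Q(u)$ is its exchange rate between reward and cost after the word $u$, and its choices reveal this rate.

We give this agent nearly equal rewards and costs. If one continuation is worth more than its sibling, $P$ avoids it and $Q$ favors it, so the two exchange rates separate. The other agents react in a way that reverses the imbalance. Siblings must therefore have almost equal values. We show that this one coarse equation per node forces the agents to know the entire word.

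**Tree Circuits** A *node* is a binary word of length at most $n$. A *tree circuit* has a root block and a block $\mathcal B_{t,\sigma}$ for each $1\le t\le n$ and $\sigma\in\{0,1\}$. A node uses the block given by its length and last bit.

A block is a list of *gates*, with a nonempty sublist of *outputs*. A gate has the form $y\leftarrow\varphi(L)$, where $\varphi:\mathbb R\to[-1,1]$ is piecewise linear. The input $L$ is affine in a *sensor* $\chi$, in earlier gates of the block, and in gates of the two blocks one level deeper. All data are rational. The circuit has *size at most $B$* if $B$ bounds $n$, the number of gates, the coefficients and the Lipschitz constants, and each $\varphi$ is constant on either side of $[-B,B]$.

A *valuation* gives every node $u$ a sensor value $\chi(u)\in[-1,1]$ and a real value for each gate. The *height* $f(u)$ is the mean of the outputs at $u$. Fix $\nu\in(0,0.01)$. A node is *high* if $\chi\ge1-\nu$ and *low* if $\chi\le-1+\nu$.

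**Definition 5.1.** A node $u$ is *sound* if the following hold.

- **(S1)** Each gate is within $\nu$ of $\varphi(L)$, with deeper gates read at $u0$ and $u1$.
- **(S2)** If $u$ is not a leaf, then $\chi(u)>\nu$ implies that a child is high, and $\chi(u)<-\nu$ implies that a child is low.
- **(S3)** If its children $v,v'$ satisfy $f(v)>f(v')+\nu$, then $v$ is low or $v'$ is high.
- **(S4)** If $u$ is the root, then $f(u)>\nu$ implies that $u$ is low, and $f(u)<-\nu$ implies that $u$ is high.

Games can enforce these conditions almost everywhere (see Appendix B).

**Lemma 5.2** (Simulation). *For a circuit of size at most $B$ and rational $\nu$, there are $\delta,r_0,\varepsilon_0\in[1/\mathrm{poly}(B/\nu),1]$ with the following property. For each rational $r\in(0,r_0]$, one can build an $r$-simple RCMG with $\mathrm{poly}(B/\nu)$ states and agents, in time polynomial in $B/\nu$ and the input length, such that:*

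1. *Every $\varepsilon_0r$-RFNE yields a valuation in which at most a fraction $\delta^2\nu$ of the nodes at each depth are unsound.*
2. *Each gate has a reporter, an agent who chooses only at one state, between quitting and continuing. The histories reaching that state correspond bijectively to the nodes $u$ using the block. Write the quitting probability as $\delta x(u)$. If $u$ is sound and $|L|\ge1/4$ there, then $|x(u)-\mathbf 1[L>0]|\le\nu$.*
3. *For each $t<|u|$, the history of $u$ visits a state that depends only on $t$. The first $t$ bits of $u$ determine the history before this visit, and the other bits determine the rest.*

**The Address Circuit** Let $\operatorname{sat}$ denote clipping to $[-1,1]$. Put $\alpha_0=-3/4$, $\alpha_1=3/4$, and $\tau_t=5(n-t)\nu$. On each interval $|y-\alpha_\sigma|\le1/2$, define
$$\psi_t(y)=\begin{cases}0&\text{if }|y-\alpha_\sigma|\le\tau_t,\\ \operatorname{sign}(y-\alpha_\sigma)&\text{if }|y-\alpha_\sigma|\ge\tau_t+\nu.\end{cases}$$
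Interpolate linearly in the gaps, and extend by constants beyond $\pm5/4$.

At a node of depth $t$, let $m_j$ be the average of the two children's $j$-th outputs, with $m_j=0$ at leaves. Write $p_1=\chi$. The gates, in the order $y_1,p_2,y_2,\dots$, are
$$y_j\leftarrow\operatorname{sat}(m_j+3p_j)\quad(j\le t+1),\qquad p_{j+1}\leftarrow\psi_t(y_j)\quad(j\le t).$$
The root outputs $y_1$. Block $\mathcal B_{t,\sigma}$ has $t$ outputs, namely $z_j=y_j$ for $j<t$ and
$$z_t\leftarrow\operatorname{sat}\big(y_{t+1}+8(y_t-\alpha_\sigma)\big).\tag{1}$$

Call $u$ *safe* if all nodes at most two levels below a prefix of $u$, including the prefixes themselves, are sound. Under Lemma 5.2, at most a fraction $7(n+1)\delta^2\nu$ of the nodes at each depth are unsafe.

A block is given only the last bit of its node. Nevertheless, its gates recover every bit (see Appendix A).

**Lemma 5.3** (Address recovery). *Let $\nu\le10^{-4}(n+1)^{-3}$. In any valuation, every safe node $u$ satisfies $|y_j(u)-\alpha_{u_j}|\le0.01$ for all $j\le|u|$.*

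Adding gates that are not outputs preserves this lemma. At a safe node, $\operatorname{sat}(2y_j)$ gives the bit $u_j$ as $\pm1$, within $\nu$. The gate $\operatorname{sat}(2(1-a-b))$ computes NAND with the same accuracy. Thus each block can evaluate any polynomial-size Boolean circuit on $u$.

*Proof of Theorem 4.2.* Take $n=2k+1$ and $\nu=10^{-4}(n+1)^{-3}$. At leaves $ab0$, where $a,b\in\{0,1\}^k$, let a Boolean circuit compute $T(a,b)=(-1)^{\langle a,b\rangle}$. Apply Lemma 5.2 and consider the reporter of the last gate. Put $Y(a,b)=2x(ab0)-1$.

We have $|Y-T|\le2\nu$ at safe leaves, and $|Y-T|\le2/\delta$ everywhere. At most a fraction $14(n+1)\delta^2\nu$ of the leaves $ab0$ are unsafe. Hence
$$4^{-k}\|Y-T\|_F^2\le4\nu^2+56(n+1)\nu\le\tfrac12.$$

Suppose the reporter has a private controller of size $M$. It makes no earlier choice, so part 3 of Lemma 5.2 gives
$$\delta x(ab0)=\sum_{m=1}^M\Pr[\text{memory is }m\text{ after }a]\,\Pr[\text{quit after }b0\mid m].$$
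Thus $\operatorname{rank}Y\le M+1$. All $2^k$ singular values of the Hadamard matrix $T$ equal $2^{k/2}$. The Eckart–Young theorem gives $\|Y-T\|_F^2\ge(2^k-M-1)2^k$, so $M\ge2^{k-1}-1$. □

For hardness, evaluating the quantifiers directly would fail, because a few unsound nodes could change the answer. An interactive proof supplies the necessary error tolerance.

*Proof of Theorem 4.3.* We may assume that $\Psi$ is in prenex conjunctive form and that each variable occurs at most three times. To arrange this, replace occurrences by innermost existential copies, joined to the original variable by a cycle of implications.

Over any finite field, Shen's arithmetization [19] provides $\ell=\mathrm{poly}(|\Psi|)$, indices $i_1,\dots,i_\ell$, and polynomials $g_0,\dots,g_\ell$ of degree at most three in each variable, with these properties:

- $g_0$ is the constant truth value of $\Psi$.
- $g_\ell$ can be evaluated in polynomial time.
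- If $a,a'$ are the values of $g_j(X)$ with $X_{i_j}$ set to $0$ and $1$, then $g_{j-1}(X)$ is a prescribed one of $aa'$, $1-(1-a)(1-a')$, and $(1-X_{i_j})a+X_{i_j}a'$.

Use a field $\mathbb F$ of size $q=2^b\in[300\ell,600\ell)$, and take $n=\ell b$. A *checkpoint* is a node $u$ of depth $jb$, read as $j$ field elements. Starting from the zero vector, write these elements successively into coordinates $i_1,\dots,i_j$. Call the result $X(u)$, and put $v(u)=g_j(X(u))$. For $j<\ell$, the function $h_u(e)=v(ue)$ is a polynomial of degree at most three. Moreover, $v(u)=O_u(h_u)$ for an operator $O_u$ computable in polynomial time from $u$.

We add gates $W_u(a)$ for $a\in\mathbb F$. At leaves they compute $\mathbf 1[a=v(u)]$. At other checkpoints they compute
$$W_u(a)=\max\Big\{\frac1q\sum_{e\in\mathbb F}W_{ue}(h(e)):\ \deg h\le3,\ O_u(h)=a\Big\},\tag{2}$$
with $\max\emptyset=0$.

To implement (2), let $\operatorname{cl}$ be clipping to $[0,1]$. Blocks between checkpoints copy their children's tables, which have at most $q^2$ entries in total. A candidate $h$ contributes $\operatorname{cl}(\text{average}+c-1)$, where $c=\pm1$ is the Boolean test for $O_u(h)=a$. Running maxima use $\operatorname{cl}(w+\operatorname{cl}(w'-w))$. The number of gates is polynomial and independent of $\nu$.

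Apply Lemma 5.2 with $r=r_0$. Call a checkpoint *reliable* if it is safe and all nodes at most $b$ levels below it are sound. There the intended formula for $W_u$ holds within $O(q^4\nu)$. Define
$$E(u)=\min\Big\{1,\ \max_a\big|W_u(a)-\mathbf 1[a=v(u)]\big|\Big\}.$$
At a reliable non-leaf checkpoint, all entries of $W_u$ and $W_{ue}$ lie in $[-\nu,1+\nu]$. For $a=v(u)$, the candidate $h_u$ is available. For any other $a$, every candidate agrees with $h_u$ in at most three points. Therefore
$$E(u)\le\frac1q\sum_eE(ue)+\frac3q+O(q^4\nu).$$

A uniformly random path meets an unreliable checkpoint with probability $O(nq\nu)$. Iterating the inequality up to the first such checkpoint gives
$$E(\text{root})\le3\ell/q+O(nq^4\nu)\le0.1$$
for a sufficiently small inverse-polynomial $\nu$. The root is sound, since it is the only node at its depth. The reporter of a final root gate with input $2W_{\text{root}}(1)-1$ has the required quitting probability. □

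## 6 DISCUSSIONS

One robust constraint can make an equilibrium depend on exponentially many distinctions between histories. A general theory of RCMGs with small policies must therefore restrict the games, accept an error on the scale of the uncertainty, or provide a means of coordination.

**Modeling Assumptions** Our lower bounds use a nature that reacts to the history. They do not cover history-dependent policies evaluated against one fixed kernel. They also use the fact that idle agents have no observable actions, since free messages could supply public randomness. Neither restriction affects Corollary 4.5.

**Remaining Gaps** The lower bound is $2^{N^{\Omega(1)}}$, while the upper bound has an exponent linear in $N$. We do not determine the exact dependence on $N$, or whether the lower bounds hold at constant accuracy. Theorem 4.4 bounds memory and does not give an efficient algorithm.

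# Supplementary Materials

## A PROPERTIES OF THE ADDRESS CIRCUIT

Put $\Delta=5(n+1)\nu$ and $e_t=(t+1)(n+9)\Delta$. For $t\le n$, we have $\tau_t+\nu\le\Delta$, $2n\Delta\le10^{-3}$, and $e_t\le0.01$. Call a node $u$ of depth $t$ *locked* if
$$|y_j(u)-\alpha_{u_j}|\le\tau_t+\nu\quad(j\le t),\qquad|y_{t+1}(u)|\le e_t.$$
At a locked node, every $|y_j|$ is at most $0.8$. At a sound node, every gate lies in $[-1-\nu,1+\nu]$.

**Lemma A.1.** *Let $v$ have depth $t$, and suppose $v$ and its children are sound. If $p_j(v)\ge1-\nu$, then $y_l(v)\ge1-\nu$ for $j\le l\le t+1$, and $z_l(v)\ge1-\nu$ for $j\le l\le t$. The same holds with signs reversed.*

*Proof.* We have $m_j+3p_j\ge2-4\nu\ge1$. Hence $y_j\ge1-\nu$, so $\psi_t(y_j)=1$ and $p_{j+1}\ge1-\nu$. Continue by induction. If $j\le t$, the input in (1) is at least $1-\nu+8(1/4-\nu)\ge1$. The other sign is symmetric. □

**Lemma A.2.** *Suppose $u$ is locked, and $u$, its children and its grandchildren are sound. Then its children are locked.*

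*Proof.* Let $t=|u|<n$. Write $a,b\in\mathbb R^{t+1}$ for the children's outputs, in either order, and put $d_j=\sum_{l\ge j}(a_l-b_l)$. The quantities $m_j,p_j,y_j$ refer to $u$ unless indicated otherwise. We use the implication
$$a_l\ge1-\nu\text{ for all }l\ge j,\ \text{ and }\ d_j\le10^{-3}\quad\Longrightarrow\quad m_j\ge0.99.\tag{3}$$
It holds because $a_j-b_j\le d_j+2n\nu$.

We prove by induction on $j\le t+1$ that
$$|d_j|\le2j\Delta,\qquad|p_j|\le\nu.\tag{4}$$
Since $|y_j|\le0.8$, the second inequality implies $|y_j-m_j|\le4\nu$.

*Base case.* Suppose the children's heights differ by more than $\nu$. By (S3) and Lemma A.1, either the child of greater height has all outputs at most $-1+\nu$, or the other has all outputs at least $1-\nu$. So the heights always differ by at most $2\nu$, and $|d_1|\le\Delta$.

If $p_1>\nu$, a child is high by (S2). Lemma A.1 and (3) give $m_1\ge0.99$, so $y_1>0.8$, a contradiction. The case $p_1<-\nu$ is symmetric.

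*Inductive step.* Assume (4) for some $j\le t$. Put $\alpha=\alpha_{u_j}$ and $\tau'=\tau_{t+1}+\nu=\tau_t-4\nu$. The average of $a_j$ and $b_j$ is within $\Delta+4\nu$ of $\alpha=\pm3/4$. Both numbers lie in $[-1-\nu,1+\nu]$, so both are within $1/2$ of $\alpha$.

We claim that both are within $\tau'$ of $\alpha$. By symmetry, suppose $a_j\ge\alpha+\tau'$. Then $\psi_{t+1}(a_j)=1$, and Lemma A.1 gives $a_l\ge1-\nu$ for $l>j$. If $b_j\ge a_j$, the same holds for $b$. Otherwise $d_{j+1}\le d_j$, and (3) applies. In both cases $m_{j+1}\ge0.99$.

Since $y_{j+1}\le0.8$, we must have $p_{j+1}<-\nu$. Thus $\psi_t(y_j)<0$, and $y_j<\alpha-\tau_t$. This gives $m_j<\alpha-\tau'$, and hence $b_j<\alpha-\tau'$. Lemma A.1 now yields $b_{j+1}\le-1+\nu$, contradicting $m_{j+1}\ge0.99$.

The claim gives $|d_{j+1}|\le|d_j|+2\Delta$ and $|y_j-\alpha|\le\tau'+4\nu=\tau_t$. Hence $|p_{j+1}|\le\nu$, which proves (4).

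*The new bit.* The claim already locks the first $t$ coordinates of each child $v=u\sigma$. By (4) for $j=t+1$,
$$|z_{t+1}(v)|\le e_t+4\nu+n\Delta<0.1.$$
Put $d=y_{t+1}(v)-\alpha_\sigma$. If $\tau'\le d\le1/2$, then $y_{t+2}(v)\ge1-\nu$. If $d>1/2$, then $y_{t+2}(v)+8d\ge1$. Either case gives $z_{t+1}(v)\ge1-2\nu$, which is impossible. Negative $d$ is symmetric, so $|d|<\tau'$. Equation (1) then gives
$$|y_{t+2}(v)|\le|z_{t+1}(v)|+\nu+8\Delta\le e_{t+1}.\qquad\square$$

*Proof of Lemma 5.3.* If $y_1>\nu$ at the root, then (S4) and Lemma A.1 give $y_1\le-1+\nu$, a contradiction. Likewise $y_1\ge-\nu$. So the root is locked, and Lemma A.2 applies along the prefixes of $u$. □

## B PROOF OF THE SIMULATION LEMMA

### B.1 COMPARATORS

Add to each non-leaf block a gate $\bar f\leftarrow\operatorname{sat}((f(u0)+f(u1))/2)$. Put $\bar f=0$ at leaves, and let $F=f-\bar f$. Set
$$\nu'=\frac{\nu}{12(n+1)},\qquad h=\frac{\nu'}{6B},\qquad\mu=\frac{\nu'}{20B^2},\qquad l_0=\lceil B/h\rceil.$$
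Replace each gate $\varphi(L)$ by *comparators* with variables $x_l$ and inputs $L-lh$, for $-l_0<l\le l_0$. Define the gate's value as
$$\varphi(-l_0h)+\sum_l\big(\varphi(lh)-\varphi((l-1)h)\big)x_l.$$

A comparator is *accurate* if $x\in[0,1+\mu]$, and $|x-\mathbf 1[\text{input}>0]|\le\mu$ whenever $|\text{input}|>\mu$. At most one comparator of a gate has its input in $[-\mu,\mu]$. If all are accurate, the gate's error is therefore at most $3Bh+2B^2\mu\le\nu'$.

Write the sensor as $\chi=x_++x_--1$. After substitution, each comparator input, each height, and each $F$ is an affine form $b+\sum_ea_ex_e$. Choose $W\ge1$, polynomial in $B/\nu$, with $|b|+\sum_e|a_e|\le W/2$ for all these forms. Pad blocks of equal depth to equal length, using comparators with input zero.

### B.2 THE GAME

We first describe an undiscounted game in which all payoffs arrive when play ends. Only agent $0$ is constrained, with threshold $1/4$.

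- The start state moves to the *lever* or the *entrance*, each with probability $1/2$.
- At the lever, agent $0$ takes reward $1$ at cost $1$, or takes nothing. Play ends.
- At the entrance, nature moves to the root block with a probability in $[\frac12-r,\frac12+r]$. Otherwise play ends.
- A block visits one state per comparator, in reverse gate order. There a *worker* and a *guard*, who have no choices elsewhere, each quit or continue. Play ends unless both continue.
- A chance state follows. It moves to each of two *offer* states, $+$ and $-$, with probability $\delta$. There agent $0$ accepts or declines, and play ends.
- With the remaining probability, a block of depth $t<n$ moves to *split state* $t$, while a block of depth $n$ ends play. At the split, nature moves to $\mathcal B_{t+1,0}$ or $\mathcal B_{t+1,1}$, with probabilities in $[\frac12-r,\frac12+r]$.

Let $D$ be the number of states, and put
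$$\delta=\frac{\mu}{16DW},\quad\eta=\frac\delta W,\quad r_0=\frac{\eta\mu}{n+1},\quad\theta=\frac r{n+2},\quad\theta_t=(n+1-t)\theta.$$
For a comparator $e$, *exit $e$* means that its worker quits, and $\delta x_e(u)$ is the probability of that choice at $u$. For $e=\pm$, exit $e$ means that offer $e$ is accepted, and $x_e(u)$ is the acceptance probability. These variables define the valuation. A gate's reporter is the worker with $l=0$. The statements about histories in Lemma 5.2 hold by construction.

The nonzero payoffs are as follows.

- **Guard.** On quitting, it receives $\mathbf 1[\text{its worker quits}]-\delta$.
- **Worker with input $b+\sum a_ex_e$.** It receives $\eta\delta b$ if it quits alone, and $-1$ if it quits together with its guard. It receives $-\eta a_e$ at exit $e$ of its own block, and $-2\eta a_e$ at exit $e$ of a block one level deeper.
- **Agent $0$, in a block of depth $t$ with $F=b+\sum a_ex_e$.** Its reward and cost both equal $\eta a_e$ at comparator exit $e$, and $\eta b$ on leaving offer state $+$. Accepting offer $\pm$ adds reward $\eta\mu$ and cost $\eta\mu(1\pm\theta_t)$.

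Outside the lever, agent $0$'s rewards and costs have magnitude at most $\delta$.

Each nonterminal state $s$ is reached at a fixed time $T(s)<D$. Take $\gamma=1-1/(2D)$, multiply payoffs at $s$ by $\gamma^{-T(s)}/2\le1$, and halve the threshold. This halves all values. Declining the lever gives a Slater margin of at least $1/10$, so the discounted game is $r$-simple. It suffices to analyze an $\varepsilon$-RFNE of the undiscounted game.

### B.3 LOCAL REGRETS

Represent a policy of nature by the products $P(u)$ of its probabilities along $u$, including the entrance. These vectors form a polytope, and $P(u)\ge2^{-|u|}/4$. Let $x$ collect agent $0$'s acceptance probabilities. Let $R(x,P)$ and $C(x,Q)$ be its expected reward and cost from the entrance. The function
$$\Phi(x,P,Q)=R(x,P)-C(x,Q)$$
is affine in $x$ and linear in $(P,Q)$.

Given any $x'$, taking the lever with probability $\frac12-\max_QC(x',Q)$ makes the constraint exactly tight. The resulting value is $\frac14+\frac12\min_{P,Q}\Phi(x',P,Q)$. The equilibrium value is at most $\frac14+\varepsilon+\frac12\min_{P,Q}\Phi(x,P,Q)$. Hence $x$ maximizes $\min\Phi$ within $4\varepsilon$.

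Fix $(P,Q)$ minimizing $\max_{x'}\Phi$. By the minimax theorem, the following nonnegative gaps sum to at most $4\varepsilon$:
$$\max_{x'}\Phi(x',P,Q)-\Phi(x,P,Q),\quad R(x,P)-\min_{P'}R(x,P'),\quad\max_{Q'}C(x,Q')-C(x,Q).\tag{5}$$
Put $w(u)=P(u)/Q(u)$. We attach the following *regrets* to a node $u$ of depth $t$.

- For a worker or guard, the regret is the gain in robust continuation value from switching to its best action.
- At offer $\pm$, it is $\eta\delta\mu(\max\{g,0\}-x_\pm g)$, where $g=w(u)-(1\pm\theta_t)$.
- For $P$ at the following split, it is the $P$-average of the successors' robust rewards minus the smallest admissible average. For $Q$, it is the largest admissible average of their robust costs minus the $Q$-average. The entrance is treated likewise and attached to the root.

Let $\kappa$ be the probability of surviving all earlier comparator and chance states along $u$. For offers, measure it on arrival at the chance state. The first gap in (5) is the sum of the offer regrets with weights $Q(u)\kappa$. Telescoping the Bellman recursion writes the other two gaps as sums of nature's regrets, with weights $P(u)\kappa$ and $Q(u)\kappa$, and weight one at the entrance.

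A worker or guard chooses at most once in a play. Switching at all histories therefore gains at least $\sum_u2^{-|u|}\kappa\cdot\text{regret}/8$. Thus, for each state and each of its at most two kinds of regret,
$$\sum_u2^{-|u|}\kappa\cdot\text{regret}\le16\varepsilon.\tag{6}$$

Put $\omega=\eta\delta^2\mu^2\theta/8$. Call a node *faulty* if one of its regrets exceeds $\omega$.

**Lemma B.1.** *If both regrets at a comparator are at most $\omega$, both quitting probabilities are at most $2\delta$. If $u$ and its children are not faulty, all comparators at $u$ are accurate.*

*Proof.* Let $q,q'$ be the quitting probabilities of the worker and guard. Let $U$ be the worker's robust value when both continue, and put $\Gamma=\eta\delta b-U$. Then $|\Gamma|\le\eta W=\delta$. The advantages of quitting are $(1-q')\Gamma-q'$ for the worker and $q-\delta$ for the guard.

An action that is worse by $d$ has probability at most $\omega/d$. Put $\Gamma_0=\eta\delta\mu/2$, so that $\omega\le\Gamma_0\delta\mu/4$.

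- If $q'>2\delta$, the worker's advantage is at most $-\delta$, so $q\le\delta/2$. Then $q'\le2\omega/\delta\le2\delta$, a contradiction.
- If $q>\delta(1+\mu)$, the guard continues with probability at most $\omega/(\delta\mu)<1/2$, contradicting $q'\le2\delta$.
- If $\Gamma\le-\Gamma_0$, then $q\le\omega/\Gamma_0\le\delta\mu$.
- If $\Gamma\ge\Gamma_0$ and $q<\delta(1-\mu)$, then $q'\le\Gamma_0/4$. The worker's advantage is then at least $\Gamma_0/2$, so $1-q\le2\omega/\Gamma_0<1/2$, a contradiction.

Now suppose that $u$ and its children are not faulty. Each variable in the worker's input $L$ belongs to a later state of these blocks. The survival probability up to that state lies in $[1-4D\delta,1]$, and twice any split probability lies in $[1-2r,1+2r]$. Since $\sum|a_e|x_e\le W$,
$$\big|\Gamma/(\eta\delta)-L\big|\le W(4D\delta+2r)\le\mu/2.$$
Together with the four cases above, this proves accuracy. □

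Up to the first regret exceeding $\omega$ along a path, we have $\kappa\ge1-4D\delta\ge1/2$. By (6), a uniform path meets a faulty node with probability at most
$$\zeta=64D\varepsilon/\omega.$$
In particular, at most a fraction $\zeta$ of the nodes at each depth are faulty.

### B.4 SOUNDNESS

Call a leaf *clean* if no node at most two levels below one of its prefixes, including the prefixes themselves, is faulty. Call a node *good* if at most a fraction $\eta\mu$ of the leaves below it are unclean. By a union bound and Markov's inequality, at most a fraction $7(n+1)\zeta/(\eta\mu)$ of the nodes at each depth are not good.

**Lemma B.2.** *At the start of a good node $u$, agent $0$'s robust reward and robust cost are both within $\eta\delta\nu/4$ of $\eta\delta f(u)$.*

*Proof.* Draw nature's remaining bits in advance. Under any of its policies, the resulting leaf has a law within total variation $nr$ of uniform. Let $Y$ be the expected reward, or cost, given this leaf, divided by $\eta\delta$. Since $|Y|\le1/\eta$, passing to the uniform law changes its mean by at most $2nr/\eta\le2\mu$.

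Along the path from $u$ to the leaf, define
$$Y'=\sum_v\Big(f(v)-\frac{f(v0)+f(v1)}2\Big),$$
omitting the subtracted term at the leaf. The uniform mean of $Y'$ is $f(u)$. Also $|Y'|\le2(n+1)/\eta$, because every $x_e\le1/\delta$.

For a clean leaf, node $v$ contributes $F(v)$ to $Y$, up to an error $4D\delta W\le\mu$ from survival and $4\mu$ from the offers. By Lemma B.1, $F(v)$ is within $2\nu'$ of the term for $v$ in $Y'$. Unclean leaves contribute at most $3(n+1)\mu$ to the mean of $|Y-Y'|$. The total error is at most $(n+1)(2\nu'+10\mu)\le\nu/4$. □

*Proof of Lemma 5.2.* We show that $u$ is sound whenever it and its children are good. Condition (S1) follows from Lemma B.1.

At a non-faulty node of depth $t$, the offer regrets give
$$w\ge1\pm\theta_t+\tfrac\theta2\ \Rightarrow\ x_\pm\ge1-\tfrac\nu2,\qquad w\le1\pm\theta_t-\tfrac\theta2\ \Rightarrow\ x_\pm\le\tfrac\nu2.\tag{7}$$
If $\chi(u)>\nu$, then $x_+(u)>\nu$, so $w(u)>1+\theta_t-\theta/2=1+\theta_{t+1}+\theta/2$. The ratio $w(u)$ lies between $w(u0)$ and $w(u1)$. By (7), a child is high. The other sign is symmetric, proving (S2).

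Suppose the children satisfy $f(v)>f(v')+\nu$. By Lemma B.2, both the robust reward and the robust cost at $v$ exceed those at $v'$ by at least $\eta\delta\nu/2$. Since $2\omega/(\eta\delta\nu)\le r/2$, nature's regrets give
$$P(v\mid u)\le\frac{1-r}2,\qquad Q(v\mid u)\ge\frac{1+r}2.$$
If $w(u)\le1$, then $w(v)\le1-r$. Otherwise $w(v')\ge1+r$. Since $r\ge\theta_0+\theta/2$, (7) makes $v$ low or $v'$ high, proving (S3). The same argument at the entrance, whose other successor has value zero, proves (S4).

The nodes $u$ such that $u$ or a child is not good form a fraction at most $21(n+1)\zeta/(\eta\mu)$ at each depth. Because $\omega$ is proportional to $r$, this fraction is at most $\delta^2\nu/3$ whenever $\varepsilon\le r/\mathrm{poly}(B/\nu)$, for a suitable polynomial.

At good nodes, Lemma B.1 gives the reporter property. To make it hold at every sound node, reassign one gate the value $3$ at each node that is not good, which makes that node unsound. This leaves every good node with good children sound, so the bound on the unsound fraction stands. □

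## C PROOF OF THE UPPER BOUNDS

Put $R_{i,0}=R_i$ and $R_{i,j}=-C_{i,j}$ for $j\ge1$, so that nature minimizes every objective. Let $\beta=\xi\varepsilon/(60H^3)$. All vector norms below are $\ell_1$ norms.

### C.1 VERIFICATION

A *scheme* has countably many labels $z$, each attached to a state. It specifies an initial label $z_0$ and an update from $(z,\mathbf a,s')$ to a label $z'$ attached to $s'$. Both may be random. For each agent it also specifies:

- mixed actions $\pi_i(z)$ and weights $w_i(z)\in\Delta(\{0,\dots,J_i\})$;
- kernels $p_{i,j}(z,\mathbf a)\in\mathcal P(s,\mathbf a)$;
- numbers $Q_{i,j}(z,\mathbf a,s')$, $v_{i,j}(z)$ and $v^0_{i,j}$ in $[-H,H]$;
- a multiplier $\lambda_i\ge0$ with $\|\lambda_i\|\le4H/\xi$.

We require three conditions.

**(C1)** The kernel $p_{i,j}(z,\mathbf a)$ minimizes the mean of $Q_{i,j}(z,\mathbf a,\cdot)$. Call the minimum $Q_{i,j}(z,\mathbf a)$. Its mean under $\pi(z)$ is $v_{i,j}(z)$. The action $\pi_i(z)$ is a best response for the payoff $\sum_jw_{i,j}(z)Q_{i,j}(z,\cdot)$. The multiplier $\lambda_i$ maximizes $\sum_{j\ge1}\lambda_{i,j}(-v^0_{i,j}-c_{i,j})$ over its allowed set.

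**(C2)** We have $|Q_{i,j}(z,\mathbf a,s')-R_{i,j}(s,\mathbf a,s')-\gamma\mathbf E\,v_{i,j}(z')|\le\beta$ and $|v^0_{i,j}-\mathbf E\,v_{i,j}(z_0)|\le\beta$.

**(C3)** The weight $w_i(z_0)$ is within $\beta$ of $\hat w_i=(1,\lambda_i)/(1+\|\lambda_i\|)$. For each $(i,z,\mathbf a)$, the vectors $b(s')=\big(w_{i,j}(z)\,p_{i,j}(s'\mid z,\mathbf a)\big)_j$ satisfy
$$\sum_{s'}\mathbf E\,\big\|\,b(s')-\|b(s')\|\,w_i(z')\,\big\|\le\beta.$$

**Lemma C.1.** *The profile of a scheme satisfying (C1)–(C3) is an $\varepsilon$-RFNE when its labels are public.*

*Proof.* By contraction, its robust values at $z$ are within $H\beta$ of $v(z)$. Its initial values are thus within $(H+1)\beta\le\varepsilon/2$ of $v^0$.

Fix an agent and drop its index. Write $U'_j$ for its robust values under a deviation. Let $G$ be the supremum of $\sum_jw_j(z)(U'_j(z)-v_j(z))$ over labels and deviations. Bound $U'_j(z)$ above by letting nature use $p_j$ for one step. The deviation's continuation does not depend on $j$, and $|U'_j-v_j|\le2H$. Conditions (C1)–(C3) therefore give
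$$G\le\beta+\gamma(G+2H\beta),$$
so $G\le3H^2\beta$.

At the start, it follows that $\sum_j\hat w_j(U'_j-v_j^0)\le6H^2\beta$. Multiply by $1+\|\lambda\|\le5H/\xi$. The maximum defining $\lambda$ is nonnegative, so every deviation satisfies
$$\bar V'+\sum_{j\ge1}\lambda_j(c_j-\bar\Lambda'_j)\le v^0_0+\varepsilon/2.\tag{8}$$

For the Slater policy, (8) gives $\xi\|\lambda\|\le2H+\varepsilon/2<4H$. If some $-v_j^0$ exceeded $c_j$, a maximizing multiplier would have norm $4H/\xi$. Thus $-v_j^0\le c_j$ for all $j\ge1$, and the constraints hold within $\varepsilon/2$. For a feasible deviation, (8) bounds the gain by $\varepsilon$. □

### C.2 CONSTRUCTION

*Proof of Theorem 4.4.* Let $\beta'=\beta/(8|\mathcal S|)$, and let $\bar w$ be the uniform weight vector. Define the continuous update
$$\mathrm{up}(b)=\frac{b+\beta'\bar w}{\|b\|+\beta'}.$$
It satisfies $\big\|b-\|b\|\,\mathrm{up}(b)\big\|\le2\beta'$, so it contributes at most $\beta/4$ to (C3).

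*Public memory.* For each agent, take a $\beta/8$-net of its weight simplex, of size $(O(1/\beta))^{J_i}$. Round a vector $w$ to a net point $w'$ with probability proportional to $\max\{0,\beta/4-\|w-w'\|\}$. This law is continuous in $w$, and rounding moves $w$ by at most $\beta/4$.

A label consists of a state and one net point per agent. Initialize by rounding $\hat w_i$, and update by rounding $\mathrm{up}(b(s'))$. Then (C3) holds. Define $Q$ and $v^0$ so that (C2) holds with zero error.

The variables $(\lambda,\pi,p,v)$ range over a compact convex set. Map each of $\lambda,\pi,p$ to its set of optimizers in (C1), computing all coefficients from the current variables. Map $v$ to the current mean of $Q$ under $\pi$ and $p$. Each optimization is linear with continuous coefficients, so this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives (C1). Lemma C.1 proves part 1.

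*Private memory.* First use all finite histories as labels, with initial weights $\hat w_i$ and the update $\mathrm{up}$ without rounding. Each coefficient above is continuous in finitely many variables. The Fan–Glicksberg fixed-point theorem, applied in the product topology, gives a scheme with zero error in (C2) and error at most $\beta/4$ in (C3).

Partition the possible vectors $(w,v)$ into cells on which each $w_i$ varies by at most $\beta/2$ and each $v_{i,j}$ by at most $\beta$. This takes $(O(H/\beta))^{N+2K}$ cells. For each pair of a state and a cell that occurs, retain one history with all its data. Whenever initialization or an update produces a history, replace it by its representative.

Condition (C1) is unchanged, and (C2) and (C3) hold with error at most $\beta$. The updates are deterministic, so each agent can run its own copy of the memory. Lemma C.1 proves part 2. □
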